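# A Doubly Exponential Lower Bound for Markov Boundary Discovery by Coefficient Testing in Ridge Regularized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strobl and Visweswaran showed that, under a linearity condition on the predictors, a ridge regularized linear model (RRLM) with a convex loss places non-zero population coefficients only on Markov boundary variables. They asked whether some losses identify more of the boundary than others. We construct an example with standard Gaussian predictors, a binary response and $k$ boundary variables, where the squared loss identifies one variable and the exponential loss identifies all $k$. We then show that convexity forces most of this gain to be statistically unusable. In the example, every scalar convex loss gives the $j$th variable a relative coefficient that is doubly exponentially small in $j$. A valid test of the last coefficient needs $k^{\Omega(2^k)}$ samples, and the exponential loss attains this order when there are polynomially many predictors. With $K$ linear outputs and $n$ samples, valid tests have almost no power beyond the first $1+K\lceil\log_2\log_2 n\rceil$ variables. In contrast, a pairwise screening rule recovers the boundary among $p$ predictors from $O(k^2\log p)$ samples. The lower bounds cover all non-negative convex losses with finite Gaussian risk and all positive ridge constants, chosen independently of the sample. Validity refers to the null hypothesis of a zero population coefficient, over binary response models with the same predictors.

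**Keywords:** Markov boundary, ridge regularization, convex loss, lower bound

## 1. Introduction

An investigator who is planning experiments often wants a short list of variables that are causally close to a response $Y$. The Markov boundary supplies such a list. It is a minimal subset $M$ of the predictors $X$ for which

$$Y \perp\!\!\!\perp (X\setminus M)\mid M. \tag{E1}$$

A common way to look for these variables is to fit a linear model and test its coefficients. Strobl and Visweswaran (2015) gave this practice a justification that does not require the linear model to be correct. Suppose that the ridge penalty is weighted by the covariance matrix, and that the predictors satisfy a linearity condition, as Gaussian predictors do. Then the population coefficients vanish outside the Markov boundary for every convex loss. The argument builds on sufficient dimension reduction theory (Li and Duan 1989, Cook 1998, Li, Artemiou, and Li 2011).

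This guarantee does not say how much of the boundary is found. Strobl and Visweswaran therefore asked whether particular losses are guaranteed to find a larger portion. There are reasons for optimism. Many convex losses have been proposed for dimension reduction (see Shin, Shin, and Artemiou 2024), and weighted losses can recover several directions from a binary response, where least squares gives only one (Shin et al. 2017). The choice of loss also changes which variables gradient queries can detect (Joshi, Misiakiewicz, and Srebro 2024).

The closest earlier work concerns staircase functions, in which each variable becomes visible once its predecessors have been found. Iterative methods learn such functions efficiently (Abbe, Boix-Adserà, and Misiakiewicz 2022, Troiani et al. 2024). Our example borrows this structure. Weights whose orders of magnitude square from one step to the next also appear in the early training dynamics analyzed by Abbe, Boix-Adserà, and Misiakiewicz. Those weights are small only temporarily and belong to a particular algorithm. We study exact minimizers, and the loss may be designed with full knowledge of the distribution. We know of no earlier bound on their coefficients that holds uniformly over convex losses in this setting.

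In this paper, we show that changing the loss can enlarge the identified set from one variable to the whole Markov boundary. In the same example, however, certifying the additional variables requires a doubly exponential sample size for every convex loss with finite Gaussian risk and a fixed number of outputs. For one output, we determine the exponent exactly. If the interactions have strength $\delta$, then the best loss needs on the order of $\delta^{-(2^j-2)}$ samples for the $j$th variable as $\delta\to0$, with the dimensions fixed. A direct search for the interactions needs only on the order of $\delta^{-2}$.

## 2 Background

### 2.1 Notation

We write $X=(X_1,\dots,X_p)^T$ for the predictors and take $Y\in\{-1,1\}$. A linear model with $K$ outputs computes $z=\alpha+\beta^TX$, where $\alpha\in\mathbb R^K$ and $\beta\in\mathbb R^{p\times K}$. The $j$th row of $\beta$, regarded as a column vector, is $\beta_j\in\mathbb R^K$.

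The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $e_j$ a coordinate vector, and $\|\cdot\|_2$ the $L^2$ norm under $N(0,I_p)$. For a positive definite matrix $H$, we put $\|v\|_H=(v^THv)^{1/2}$.

### 2.2 Ridge Regularized Linear Models

We work within the following family of distributions:

**Definition 2.2.1: Gaussian binary models.** The class $\mathcal P$ consists of the distributions of $(Y;X)$ with $X\sim N(0,I_p)$ whose regression function $h(x)=E(Y\mid X=x)$ satisfies $|h|\le 1/2$. ∎

**Definition 2.2.2: Admissible loss.** A loss $u:\mathbb R^K\times\{-1,1\}\to[0,\infty)$ is admissible if it is convex in its first argument and $u(z,y)=O(e^{c|z|^2})$ for every $c>0$. ∎

For a non-negative convex function, this growth condition amounts to having a finite expectation under every Gaussian distribution. The squared, logistic, hinge and exponential losses are all admissible.

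For $Q\in\mathcal P$ and $\lambda>0$, the RRLM objective is

$$L_Q(\alpha,\beta)=E_Q\{u(\alpha+\beta^TX,Y)\}+\lambda|\beta|^2. \tag{E2}$$

The covariance weighted ridge and the ordinary ridge coincide here, because $X$ has identity covariance. The intercept may lack a minimizer, but the coefficients are always well defined:

**Proposition 2.2.3.** The $\beta$-components of all minimizing sequences of (E2) converge to a common limit $\beta^*(Q)$.

**Proof.** Evaluating (E2) at a midpoint gives

$$\tfrac{\lambda}{4}|\beta-\beta'|^2\le \tfrac12L_Q(\alpha,\beta)+\tfrac12L_Q(\alpha',\beta')-\inf L_Q .$$

The right side tends to zero along minimizing sequences. ∎

Within $\mathcal P$, the result that we seek to improve reads as follows:

**Theorem 2.2.4.** (Strobl and Visweswaran 2015, Theorems 3.4.2 and 3.5.2) If $(\alpha^*,\beta^*)$ minimizes (E2) and $\beta_j^*\ne0$, then $X_j$ belongs to the Markov boundary of $Y$. ∎

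### 2.3 Coefficient Testing

To apply Theorem 2.2.4 to data, one must establish that a population coefficient is non-zero.

**Definition 2.3.1: Coefficient test.** Fix $u$, $\lambda$ and a set of indices $J$. A level $\varepsilon$ coefficient test for $J$ is a possibly randomized test, based on $n$ independent samples, that rejects with probability at most $\varepsilon$ under every $Q\in\mathcal P$ with $\beta_j^*(Q)=0$ for all $j\in J$. ∎

The test may use the data in any way. A multiple testing procedure with familywise error rate at most $\varepsilon$ on $\mathcal P$ gives such a test for each $J$, by rejecting when it declares any coefficient in $J$ non-zero.

We use Le Cam's two point method (see Tsybakov 2009) in the following form:

**Proposition 2.3.2.** If $Q,Q'\in\mathcal P$ have regression functions $h,h'$, then the rejection probabilities of any test under $Q$ and $Q'$ differ by at most $\sqrt n\,\|h-h'\|_2$.

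**Proof.** The Kullback–Leibler divergence for one sample is at most the chi-squared divergence, which equals $E\{(h-h')^2/(1-h'^2)\}\le\frac43\|h-h'\|_2^2$. Additivity over samples and Pinsker's inequality give the claim. ∎

### 2.4 Gaussian Integration by Parts

For $a\in\mathbb R^p$, let $\partial_a$ denote the directional derivative, and define $D_af=(a^Tx)f-\partial_af$. Stein's identity (Stein 1981) states that

$$E\{(D_af)(X)\,F(X)\}=E\{f(X)\,\partial_aF(X)\}. \tag{E3}$$

We apply it only to smooth functions which, together with their first derivatives, are $O(e^{c|x|^2})$ for every $c>0$. Vectors with fewer than $p$ entries are padded with zeros.

## 3 Theoretical Results

### 3.1 Summary

The following assumptions hold throughout this section:

1. The dimensions satisfy $p\ge k\ge2$, and $0<\delta\le 1/(100k)$.
2. The data come from the distribution $P\in\mathcal P$ of Section 3.2, which depends only on $p$, $k$ and $\delta$.
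3. The loss is admissible and $\lambda>0$. Both may depend on $P$ and $n$, but not on the sample used for testing.

Proposition 3.2.2 shows that the Markov boundary is $\{X_1,\dots,X_k\}$ and is easy to recover. Theorem 3.3.2 shows that every scalar loss satisfies $|\beta_j^*|\le(16\delta)^{2^{j-1}-1}|\beta_1^*|$, and Theorem 3.3.3 converts this into a lower bound for coefficient tests. Theorems 3.4.1 and 3.4.2 show that the exponential loss identifies the whole boundary and attains both exponents. Theorem 3.5.2 gives a testing lower bound for any number of outputs.

### 3.2 A Chain of Markov Boundary Variables

Define three functions of a real variable:

$$\gamma(s)=e^{-s^2/2},\qquad \psi(s)=2s\,\gamma(s),\qquad \phi(s)=(4s^2-2)\,\gamma(s).$$

They satisfy $D_{e_i}\gamma(x_i)=\psi(x_i)$ and $D_{e_i}\psi(x_i)=\phi(x_i)$. In particular, $\psi$ and $\phi$ have Gaussian mean zero. Elementary calculus gives $|\psi|\le1.3$, $|\psi'|\le2$, $|\phi|\le2.3$ and $|\phi'|\le5$.

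Put $\sigma_1=1$ and $\sigma_i=\sqrt k$ for $i\ge2$. For $2\le j\le k$, let

$$G_j(x)=\exp\Big(-\sum_{i\le j-2}\frac{x_i^2}{2\sigma_i^2}\Big).$$

Then $G_2=1$, and $E\,G_j(X)=\prod_{i\le j-2}(1+\sigma_i^{-2})^{-1/2}\ge(2e)^{-1/2}$.

**Definition 3.2.1: Chain distribution.** Under $P$, we have $X\sim N(0,I_p)$ and

$$E(Y\mid X=x)=h(x)=\tfrac18\psi(x_1)+\delta\sum_{j=2}^kG_j(x)\,\phi(x_{j-1})\,\psi(x_j). \tag{E4}$$

∎

Each variable after the first thus enters through an interaction with its predecessor. The factors $G_j$ prevent a loss from exploiting the far tails of the earlier variables.

We have $|h|\le1/2$, so $P\in\mathcal P$. The example lies in the setting most favorable to Theorem 2.2.4. Its density is strictly positive, its covariance matrix is the identity, and the linearity condition holds exactly for every projection. The global Markov condition holds for the graph with edges $X_j\to Y$, $j\le k$.

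**Proposition 3.2.2.** Under $P$:

(a) The unique Markov boundary of $Y$ is $\{X_1,\dots,X_k\}$.

(b) Ridge regression has a non-zero population coefficient only on $X_1$.

(c) Select $X_i$ and $X_j$, $i\ne j$, whenever the sample mean of $Y\phi(X_i)\psi(X_j)$ exceeds $\delta/3$ in absolute value. If $n\ge162\,\delta^{-2}\log(2p^2/\varepsilon)$, then this rule returns exactly the Markov boundary with probability at least $1-\varepsilon$.

**Proof.** Only the $j$th term of (E4) is odd in $x_j$, and all the others are even in $x_j$. Since $E\phi^2\,E\psi^2=16/9$, we obtain

$$E\{Y\phi(X_{j-1})\psi(X_j)\}=\tfrac{16}{9}\,\delta\,E\,G_j(X)\ge\tfrac34\delta,\qquad 2\le j\le k.$$

On the other hand, $E\{Y\phi(X_i)\psi(X_j)\}=0$ if $h$ does not depend on $x_i$ or does not depend on $x_j$. Every Markov blanket therefore contains $X_1,\dots,X_k$, which proves (a).

Ridge regression gives $\beta^*=E(YX)/(1+\lambda)$. Its first entry is positive. The others vanish by parity and $E\phi=0$, which proves (b).

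The variables averaged in (c) are bounded by 3. By Hoeffding's inequality, all their sample means are within $\delta/3$ of their expectations, except with probability at most $2p^2e^{-n\delta^2/162}$. ∎

We will also need a family of distributions near $P$. For $a\in\mathbb R^{j-2}$, define $|a|_\sigma=(\sum_i\sigma_i^2a_i^2)^{1/2}$ and

$$\ell_j^a(x)=G_j(x)\phi(x_{j-1})-(D_aG_j)(x)\,\psi(x_{j-1}).$$

This function depends only on $x_1,\dots,x_{j-1}$. The formula $D_aG_j=\sum_i(1+\sigma_i^{-2})a_ix_iG_j$ and the Cauchy–Schwarz inequality give

$$|D_aG_j|\le2|a|_\sigma,\qquad |\partial_iD_aG_j|\le3|a|_\sigma. \tag{E5}$$

Consequently, $|\ell_j^a|\le5$ and $|\partial_i\ell_j^a|\le7$ whenever $|a|_\sigma\le1/2$.

For $0\le\tau\le1/2$, let $\Theta_\tau$ be the set of all $\theta=(\theta_2,\dots,\theta_k)$ with $\theta_j\in\mathbb R^{j-2}$ and $|\theta_j|_\sigma\le\tau$. Let $P_\theta$ have standard Gaussian predictors and regression function

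$$h_\theta(x)=\tfrac18\psi(x_1)+\delta\sum_{j=2}^k\ell_j^{\theta_j}(x)\,\psi(x_j).$$

Then $P_0=P$. Also $|h_\theta|\le\frac14+10\delta k\le\frac12$, so $P_\theta\in\mathcal P$. The summands of $h_\theta-h$ are bounded by $4\delta\tau$. They are orthogonal, because the $j$th has mean zero given $X_1,\dots,X_{j-1}$. Hence

$$\|h_\theta-h\|_2\le4\delta\tau\sqrt k. \tag{E6}$$

### 3.3 Convexity and the Size of the Coefficients

The next lemma contains the main argument. Convexity bounds the curvature of the part of the loss that depends on the label by the curvature of the part that does not. This lets us compare consecutive rows of $\beta$ with constants that are free of the loss.

**Lemma 3.3.1.** Fix an admissible loss with $K$ outputs, $\lambda>0$ and $\tau\in[0,1/2]$. There is a $\theta\in\Theta_\tau$ such that $\beta^*(P_\theta)$ is a limit of matrices $b$ with the following property. The rows $b_j$ vanish for $j>k$, and for some positive definite $H$, depending on $b$, the numbers $t_j=\|b_j\|_H$ satisfy

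$$t_j\le16\delta\Big(\Big\|b_{j-1}-\sum_{i\le j-2}a_ib_i\Big\|_H+(|a|_\sigma-\tau)_+\,t_{j-1}\Big) \tag{E7}$$

for all $2\le j\le k$ and all $a\in\mathbb R^{j-2}$.

**Proof.** *Step 1: Smoothing.* Let $u_N(z,y)=E\,u(z+Z/N,y)$, where $Z\sim N(0,I_K)$. This loss is smooth and convex, and all its derivatives satisfy the growth condition of Definition 2.2.2. Put

$$L^N_\theta(\alpha,\beta)=E_{P_\theta}\{u_N(\alpha+\beta^TX,Y)\}+\lambda|\beta|^2+|\alpha|^2/N.$$

This objective is strongly convex, uniformly in $\theta$, and its gradient is affine in $\theta$. Its unique minimizer $(\alpha,b)$ is therefore continuous in $\theta$. We keep $N$ fixed until Step 5 and write $z=\alpha+b^TX$.

*Step 2: The first order condition.* Define $U$ and $V$ by $u_N(z,y)=U(z)+yV(z)$. Convexity for both labels gives $-\nabla^2U\preceq\nabla^2V\preceq\nabla^2U$. Set

$$H=E\{\nabla^2U(z)+h_\theta(X)\nabla^2V(z)\}+2\lambda I_K .$$

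This matrix is positive definite, and $H\succeq\frac12E\nabla^2U(z)$ because $|h_\theta|\le1/2$. Pointwise, we have $|v^T\nabla^2V\,w|\le(v^T\nabla^2U\,v)^{1/2}(w^T\nabla^2U\,w)^{1/2}$. By the Cauchy–Schwarz inequality, every bounded function $f$ thus satisfies

$$\big|v^TE\{f(X)\nabla^2V(z)\}\,w\big|\le2\,(\sup|f|)\,\|v\|_H\|w\|_H. \tag{E8}$$

Stationarity in the $j$th row reads $E\{X_j(\nabla U+h_\theta\nabla V)\}+2\lambda b_j=0$. By (E3), this is

$$Hb_j=-E\{\partial_jh_\theta(X)\,\nabla V(z)\}.$$

In particular, $b_j=0$ for $j>k$. For $2\le j\le k$, define

$$A_j(a)=-b_j^TE\{\ell_j^a(X)\,\psi'(X_j)\,\nabla V(z)\}.$$

Multiplying the stationarity equation by $b_j^T$ gives

$$t_j^2=\delta A_j(\theta_j)-\delta\sum_{l=j+1}^k b_j^TE\{\partial_j\ell_l^{\theta_l}(X)\,\psi(X_l)\,\nabla V(z)\}.$$

The function $\ell_l^{\theta_l}$ does not depend on $x_l$. By (E3) in the direction $e_l$, the last expectation equals $E\{\partial_j\ell_l^{\theta_l}(X)\,\gamma(X_l)\nabla^2V(z)\}\,b_l$. Inequality (E8) now yields

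$$t_j^2\le\delta A_j(\theta_j)+14\delta\,t_j\sum_{l>j}t_l. \tag{E9}$$

*Step 3: Choice of $\theta$.* The function $A_j$ is affine in $a$. Its gradient $g_j(\theta)$ with respect to the inner product of $|\cdot|_\sigma$ depends continuously on $\theta$ through $(\alpha,b)$. Let $\Pi_j$ be the projection onto $\{|a|_\sigma\le\tau\}$ in that inner product. By Brouwer's theorem, the map

$$\theta\mapsto\big(\Pi_j(\theta_j-g_j(\theta))\big)_{j}$$

has a fixed point $\theta^N\in\Theta_\tau$. This is the standard existence argument for variational inequalities (Hartman and Stampacchia 1966). At the fixed point, simultaneously for all $j$,

$$A_j(\theta^N_j)=\min_{|a'|_\sigma\le\tau}A_j(a'). \tag{E10}$$

We use $\theta=\theta^N$ in the next step.

*Step 4: Bounding $A_j$.* For any $a,a'\in\mathbb R^{j-2}$, the definitions give

$$\ell_j^{a'}\psi'(x_j)=D_{e_{j-1}-a}\big[G_j\,\psi(x_{j-1})\psi'(x_j)\big]+D_{e_{j-1}}\big[(D_{a-a'}G_j)\,\gamma(x_{j-1})\psi'(x_j)\big].$$

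The two bracketed functions are bounded by $4$ and $4|a-a'|_\sigma$. The derivatives of $z$ in the two directions are $b_{j-1}-\sum_ia_ib_i$ and $b_{j-1}$. Hence (E3) and (E8) give

$$A_j(a')\le8t_j\Big(\Big\|b_{j-1}-\sum_{i\le j-2}a_ib_i\Big\|_H+|a-a'|_\sigma\,t_{j-1}\Big).$$

Choose $a'=\Pi_ja$, so that $|a-a'|_\sigma=(|a|_\sigma-\tau)_+$. Write $R_j(a)$ for the quantity in the large parentheses of (E7). From (E9) and (E10), we obtain

$$t_j\le8\delta R_j(a)+14\delta\sum_{l>j}t_l.$$

We deduce (E7) by downward induction on $j$. If it holds for all $l>j$, then the choice $a=0$ gives $t_l\le16\delta t_{l-1}\le t_{l-1}/2$. Thus $\sum_{l>j}t_l\le t_j$, which is also true for $j=k$. Since $14\delta\le1/2$, we conclude that $t_j\le16\delta R_j(a)$.

*Step 5: Removing the smoothing.* Pass to a subsequence along which $\theta^N\to\theta\in\Theta_\tau$, and let $(\alpha^N,b^N)$ minimize $L^N_{\theta^N}$. The likelihood ratio of $P_{\theta^N}$ to $P_\theta$ tends to one uniformly. Moreover, $u_N\ge u\ge0$ by Jensen's inequality. For every fixed $(\alpha,\beta)$, we therefore have

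$$L_{P_\theta}(\alpha^N,b^N)\le(1+o(1))L^N_{\theta^N}(\alpha^N,b^N)\le(1+o(1))L^N_{\theta^N}(\alpha,\beta).$$

The right side tends to $L_{P_\theta}(\alpha,\beta)$ by dominated convergence. Thus $(\alpha^N,b^N)$ is a minimizing sequence, and $b^N\to\beta^*(P_\theta)$ by Proposition 2.2.3. ∎

With one output, the lemma forces the relative coefficients to square at each step of the chain:

**Theorem 3.3.2.** For every admissible loss with $K=1$ and every $\lambda>0$,

$$|\beta_j^*(P)|\le(16\delta)^{2^{j-1}-1}\,|\beta_1^*(P)|,\qquad 1\le j\le k.$$

**Proof.** Apply Lemma 3.3.1 with $\tau=0$, so that $P_\theta=P$. It suffices to prove the bound for each approximating vector $b$. Note that $t_j=\sqrt H\,|b_j|$.

If $b_1=0$, then (E7) with $a=0$ gives $b=0$. Otherwise, put $r_j=|b_j/b_1|$. Inequality (E7) gives $r_2\le16\delta$. For $j\ge3$, the choice $a=(b_{j-1}/b_1)e_1$ cancels its first term and gives $r_j\le16\delta r_{j-1}^2$. By induction, $16\delta r_j\le(16\delta)^{2^{j-1}}$. ∎

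A small coefficient might still be detectable if it could be estimated with unusually small error. The next theorem excludes this possibility.

**Theorem 3.3.3.** For every admissible loss with $K=1$, every $\lambda>0$ and $2\le j\le k$, a level $\varepsilon$ coefficient test for $\{j\}$ rejects under $P$ with probability at most

$$\varepsilon+\sqrt n\,(16\delta)^{2^{j-1}-1}.$$

**Proof.** Let $O_\omega$ be the rotation by the angle $\omega$ in the plane of coordinates $1$ and $j$. Let $Q_\omega\in\mathcal P$ have regression function $h\circ O_\omega$. The Gaussian distribution and the penalty are rotation invariant, so $\beta^*(Q_\omega)=O_\omega^T\beta^*(P)$. By Theorem 3.3.2, some angle with $|\omega|\le(16\delta)^{2^{j-1}-1}$ gives $\beta_j^*(Q_\omega)=0$.

Every partial derivative of $h$ is bounded by $\frac14+15\delta k\le\frac12$. Integrating along the rotation gives

$$\|h\circ O_\omega-h\|_2\le|\omega|\,\|x_1\partial_jh-x_j\partial_1h\|_2\le|\omega|.$$

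The test rejects under $Q_\omega$ with probability at most $\varepsilon$, so Proposition 2.3.2 completes the proof. ∎

### 3.4 Markov Boundary Discovery with the Exponential Loss

We now show that the exponential loss used in boosting identifies the entire boundary, with coefficients of the largest possible order.

**Theorem 3.4.1.** Let $u(z,y)=e^{-yz}$ and $0<\lambda\le1$. Then $\beta_j^*(P)=0$ for $j>k$, $\beta_1^*(P)\ge1/46$, and

$$\beta_j^*(P)\ge(\delta/1000)^{2^{j-1}-1}\,\beta_1^*(P),\qquad 1\le j\le k.$$

**Proof.** We have $e^{-Yz}=\cosh z-Y\sinh z$ and $h(-x)=-h(x)$. Therefore

$$L_P(\alpha,\beta)=\cosh(\alpha)\big(e^{|\beta|^2/2}-F(\beta)\big)+\lambda|\beta|^2,\qquad F(\beta)=E\{h(X)e^{\beta^TX}\}.$$

Since $|F(\beta)|\le\frac12e^{|\beta|^2/2}$, a minimizer exists and has $\alpha=0$. Comparison with $L_P(0,0)=1$ shows that $e^{|\beta^*|^2/2}\le2$.

By (E3) and a Gaussian integral,

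$$E\{\psi(X_i)e^{sX_i}\}=\frac{s\,e^{s^2/4}}{\sqrt2},\qquad E\{\phi(X_i)e^{sX_i}\}=\frac{s^2e^{s^2/4}}{\sqrt2}.$$

In each term of $F$, every remaining coordinate contributes a factor $c\,e^{c'\beta_i^2}$ with $c,c'>0$. Thus $F$ is a power series with non-negative coefficients. Replacing the entries of $\beta$ by their absolute values cannot increase the objective, so uniqueness implies that all entries of $\beta^*$ are non-negative.

Stationarity gives $(e^{|\beta^*|^2/2}+2\lambda)\beta_j^*=\partial_jF(\beta^*)$, and the factor on the left is at most 4. Keeping one monomial of $\partial_jF$ yields

$$4\beta_1^*\ge\frac1{8\sqrt2},\qquad 4\beta_j^*\ge\frac{\delta\,E\,G_j(X)}{2}\,(\beta_{j-1}^*)^2\quad(2\le j\le k).$$

Hence $\beta_1^*\ge1/46$ and $\beta_j^*\ge\delta(\beta_{j-1}^*)^2/20$. Induction gives $\beta_j^*/\beta_1^*\ge(\delta\beta_1^*/20)^{2^{j-1}-1}$, which implies the stated bound. The coefficients with $j>k$ vanish by Theorem 2.2.4. ∎

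The exponent in Theorem 3.3.3 is attained as well. This also shows that Definition 2.3.1 admits tests with high power.

**Theorem 3.4.2.** Let $u(z,y)=e^{-yz}$ and $\lambda=1$. There are an absolute constant $C$ and a multiple testing procedure with familywise error rate at most $0.05$ on $\mathcal P$ with the following property. If $j\le k$ and

$$n\ge Cp\,(1000/\delta)^{2^j-2},$$

then under $P$ it declares $\beta_1^*,\dots,\beta_j^*$ non-zero with probability at least $0.95$.

**Proof.** All constants in this proof are absolute. Fix $Q\in\mathcal P$. We have $L_Q(\alpha,\beta)\ge\frac12\cosh(\alpha)e^{|\beta|^2/2}$ and $L_Q(0,0)=1$. A minimizer $(\alpha^*,\beta^*)$ therefore exists and has bounded norm. The weight $W=\exp\{-Y(\alpha^*+\beta^{*T}X)\}$ satisfies $EW\ge1/2$, has a bounded fourth moment, and obeys $|E(WX)|\le(EW^2)^{1/2}$.

Let $\hat L$ be the empirical version of (E2), and index samples by superscripts. For $n\ge C_1p$, Chebyshev's inequality shows that the following hold together with probability at least $0.95$:

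$$|\nabla\hat L(\alpha^*,\beta^*)|\le C_2\sqrt{p/n},\qquad \frac1n\sum_iW^{(i)}\ge\frac14,\qquad |\mu|\le C_2,$$

where $\mu=\sum_iW^{(i)}X^{(i)}/\sum_iW^{(i)}$.

The function $\kappa(v)=e^{-|v|}-1+|v|$ is even and convex, and $e^{-v}-1+v\ge\kappa(v)$. At a displacement $\Delta=(\Delta_\alpha,\Delta_\beta)$ from $(\alpha^*,\beta^*)$, the function $\hat L$ thus exceeds its tangent plane by at least

$$\frac1n\sum_iW^{(i)}\kappa(\Delta_\alpha+\Delta_\beta^TX^{(i)})+|\Delta_\beta|^2\ \ge\ \tfrac14\kappa(\Delta_\alpha+\Delta_\beta^T\mu)+|\Delta_\beta|^2,$$

by Jensen's inequality. For $|\Delta|\le1$, the right side is at least $c|\Delta|^2$. Take $C_3=2C_2/c$ and enlarge $C_1$ so that $C_3\sqrt{p/n}\le1$. Then $\hat L$ is larger on the sphere $|\Delta|=C_3\sqrt{p/n}$ than at its center. By convexity, $\hat L$ has a minimizer, and $|\hat\beta-\beta^*|\le C_3\sqrt{p/n}$.

Declare a coefficient non-zero when its estimate exceeds $C_3\sqrt{p/n}$ in absolute value. Make no declarations if $n<C_1p$ or no minimizer exists. The familywise error rate is at most $0.05$. On the event above, every coefficient larger than $2C_3\sqrt{p/n}$ is declared non-zero, so Theorem 3.4.1 gives the claim. ∎

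### 3.5 Linear Models with Several Outputs

When $K>1$, a row need not be a multiple of the first row, and different outputs may operate on very different scales. The argument of Theorem 3.3.2 then fails. We instead use (E7) with $\tau>0$ to show that a tiny change in the distribution makes all the later rows exactly zero. Put

$$\rho=32\delta\sqrt k.$$

Assumption (1) gives $\sqrt k\,\rho\le1/3$ and $\rho\le1/4$.

**Lemma 3.5.1.** Let $m\ge2$ be an integer, and let $\tau=\rho^{2^{m-1}}/(32\delta)$. If $b_1,\dots,b_k\in\mathbb R^K$ satisfy (E7), then $b_j=0$ for all $j>Km+1$.

**Proof.** A linear change of coordinates makes $H=I_K$. Taking $a=0$ in (E7) gives $t_{i+1}\le t_i/2$. The non-zero rows therefore form an initial segment $b_1,\dots,b_q$, and we may assume that $q\ge2$.

Let $B$ be the $k\times K$ matrix with rows $b_i^T$. Denote its singular values by $s_1\ge\dots\ge s_K$, padded with zeros if necessary, and put $s_{K+1}=0$. For $2\le i\le q$, let $r(i)$ be the number of singular values that are at least $2t_i$. The function $r$ is non-decreasing. It takes values in $\{1,\dots,K\}$, because $s_1\ge t_1\ge2t_i$. We show that it takes each value at most $m$ times.

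Suppose that $r(i)=r(i+1)=r$, where $2\le i<q$. Let $c\in\mathbb R^k$ be the projection of $e_i$ onto the span of the first $r$ left singular vectors of $B$. Then

$$|c|\le t_i/s_r\le\tfrac12,\qquad |B^T(e_i-c)|\le s_{r+1}<2t_{i+1}.$$

Set $a=(c_1,\dots,c_{i-1})/(1-c_i)$. We have

$$(1-c_i)\Big(b_i-\sum_{l<i}a_lb_l\Big)=B^T(e_i-c)+\sum_{l>i}c_lb_l .$$

The last sum has norm at most $\frac12\sum_{l>i}t_l\le t_{i+1}$. It follows that $|b_i-\sum_{l<i}a_lb_l|\le6t_{i+1}$.

Define $\xi_l=2\sqrt k\,t_l/s_{r(l)}$ for $2\le l\le q$. Then $\xi_l\le\sqrt k$ and $|a|_\sigma\le\xi_i$. Apply (E7) with $j=i+1$, and use $96\delta\le1/2$, to obtain

$$t_{i+1}\le32\delta\,(\xi_i-\tau)_+\,t_i.$$

Since $t_{i+1}>0$, this has two consequences:

$$\xi_i>\tau,\qquad 32\delta\,\xi_{i+1}\le(32\delta\,\xi_i)^2. \tag{E11}$$

Now suppose that $r$ is constant on the $m+1$ indices $i_0,\dots,i_0+m$. Starting from $32\delta\,\xi_{i_0}\le\rho$, the second part of (E11) gives $32\delta\,\xi_{i_0+m-1}\le\rho^{2^{m-1}}=32\delta\tau$. This contradicts the first part. Hence $q-1\le Km$. ∎

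**Theorem 3.5.2.** Fix an admissible loss with $K$ outputs, $\lambda>0$ and an integer $m\ge2$. Every level $\varepsilon$ coefficient test for $\{j:j>Km+1\}$ rejects under $P$ with probability at most

$$\varepsilon+\tfrac18\sqrt{nk}\;\rho^{2^{m-1}}.$$

In particular, let $n\ge5$, and consider any multiple testing procedure with familywise error rate at most $\varepsilon$ on $\mathcal P$. Under $P$, the probability that it declares any row with

$$j>1+K\lceil\log_2\log_2n\rceil$$

non-zero is at most $\varepsilon+1/(6\sqrt n)$.

**Proof.** Take $\tau$ as in Lemma 3.5.1. Since $m\ge2$, we have $\tau\le\rho^2/(32\delta)=32\delta k\le1/2$, so Lemma 3.3.1 applies. By Lemma 3.5.1, all rows beyond $Km+1$ vanish in each approximating matrix. They therefore vanish in the limit $\beta^*(P_\theta)$.

The test thus rejects under $P_\theta$ with probability at most $\varepsilon$. By (E6), $\|h_\theta-h\|_2\le\frac18\sqrt k\,\rho^{2^{m-1}}$, and Proposition 2.3.2 gives the first claim.

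For the second claim, take $m=\lceil\log_2\log_2n\rceil\ge2$. Then

$$\tfrac18\sqrt k\,\rho^{2^{m-1}}\le\tfrac1{24}\,4^{\,1-2^{m-1}}=\tfrac16\,2^{-2^m}\le\frac1{6n}.$$

∎

Theorems 3.3.2 and 3.5.2 remain true if a lasso or row-wise group lasso penalty is added to (E2). Shrinking one row cannot increase such a penalty, so optimality still gives $t_j^2\le-b_j^TE\{\partial_jh_\theta\nabla V\}$. This inequality is all that Lemma 3.3.1 needs from stationarity, and strong convexity still gives continuity of the minimizer in $\theta$.

## 4 A Worked Example

We evaluate the bounds for $k=10$, $p=10^4$ and $\delta=10^{-3}$. Table 1 applies to every admissible scalar loss and every $\lambda>0$. Its entries are computed from Theorems 3.3.2 and 3.3.3 and involve no simulation.

| Variable | Coefficient relative to that of $X_1$, at most | Samples for level 0.05 and power 0.95, at least |
| --- | --- | --- |
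| $X_2$ | $1.6\times10^{-2}$ | $3\times10^{3}$ |
| $X_3$ | $4.1\times10^{-6}$ | $4\times10^{10}$ |
| $X_4$ | $2.7\times10^{-13}$ | $10^{25}$ |
| $X_5$ | $1.2\times10^{-27}$ | $6\times10^{53}$ |
| $X_{10}$ | $2.1\times10^{-918}$ | $10^{1835}$ |

**Table 1.** Limits on coefficient testing along a chain of ten Markov boundary variables.

The screening rule of Proposition 3.2.2 recovers all ten variables with probability at least 0.95 from $3.6\times10^9$ samples. We have not optimized the constants. All nine interactions have strength of order $\delta$, so the growth in the table comes from the use of convex linear fits and not from a decay in the signal.

## 5 Discussion

The question of whether some losses identify more of the Markov boundary has different answers for populations and for samples. In our example, changing the loss takes the population support from one variable to all $k$. Yet with $\delta=1/(100k)$ and $p$ polynomial in $k$, the best scalar loss needs $k^{\Theta(2^k)}$ samples to certify that support. The requirement remains doubly exponential in $k$ for every fixed number of outputs. Gaussian predictors, known covariance and non-zero population coefficients on the entire boundary are therefore not enough to turn Theorem 2.2.4 into an efficient recovery guarantee.

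The results have several limitations. First, they concern tests of a zero population coefficient, which is the inference that Theorem 2.2.4 supports. Tests of conditional independence are not constrained, as Proposition 3.2.2 illustrates. Permutation p-values, including those of Strobl and Visweswaran's CRP algorithm, are covered only to the extent that they are valid for the coefficient null hypothesis. Second, the loss and $\lambda$ may be tuned on independent data, but we do not treat tuning on the testing sample. Third, the example is a worst case, and it uses only the original predictors as features. Adding suitable interaction features would avoid the obstruction.

Two questions remain open. We have shown that the exponent is sharp only for $K=1$, and we do not know whether $K$ outputs can certify on the order of $K\log\log n$ variables of the chain. It would also be useful to characterize the distributions for which a single convex loss certifies the whole boundary from polynomially many samples.
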